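\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{Arithmetic-Mean \texorpdfstring{$\mu$P}{muP} from Two Channels:\\ A Simple Proof of the Depth Law for CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rate that suits a shallow network is usually too large for a deep one. The main theorem of Zhang, Wu, Zhang, Chen and Lin states that, under their arithmetic-mean $\mu$P (AM-$\mu$P) criterion, 1D and 2D ReLU convolutional networks require $\eta^\star(L)=\kappa L^{-3/2}$. We give a short, self-contained proof. It follows one number, the mean squared inner product between the gradients of two different channels. By sign symmetry, this number obeys an exact one-line recursion at every width. In the wide limit the exponent $-3/2$ follows for all width profiles, kernels and inputs. For nondegenerate inputs the argument also gives the constant, $\kappa=4\sqrt6$ in $\mu$P units, up to an explicit factor $1+O(1/N)$ on a grid of $N$ sites. We show that the original statement must be read asymptotically and in such units. We also show that the companion claim for ResNets fails under the same one-step criterion.
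\end{abstract}

\section{Introduction}

Retuning the learning rate (LR) at each new depth is expensive, so one would like to predict it. The maximal-update ($\mu$P) principle does this by asking that one gradient step move the pre-activations by order one. \citet{Zhang2025} impose the requirement on average over layers. If $S_\ell$ is the mean squared one-step change in layer $\ell$, their rate $\eta^\star(L)$ solves
\[
\bar S:=\frac1L\sum_{\ell=1}^L S_\ell=1.
\]
Their Theorem~1 asserts that $\eta^\star(L)=\kappa L^{-3/2}$ for circularly padded ReLU CNNs, with $\kappa$ independent of widths, kernels and resolution.

\paragraph{Pairs of parameters.}
Their argument reduces $S_\ell$ to $\sum_{\mu_1,\mu_2}\EE\,T_\ell(\mu_1,\mu_2)^2$, where $T_\ell$ is the average of $\partial_{\mu_1}z_a\,\partial_{\mu_2}z_a$ over the units $a$ of layer $\ell$. It then uses an overlap formula, $\EE\,T_\ell^2=c\min\{h_1,h_2\}$ for parameters in layers $h_1,h_2$. This formula carries the whole exponent, and it cannot hold as written: $T_\ell$ vanishes for two weights of layer $\ell$ that feed different channels.

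\paragraph{Pairs of channels.}
No overlap formula is needed. The same sum is the average of $\EE\ip{\nabla z_a}{\nabla z_b}^2$ over pairs of units, and two units lie either in the same channel or in different ones. Let $X_\ell$ be the normalized contribution of two different channels. If layer $\ell$ has $C_\ell$ channels, then
\[
X_{\ell+1}=\Bigl(1-\frac1{C_\ell}\Bigr)X_\ell+\frac{2}{C_\ell}\,I_\ell^+,
\]
where $I_\ell^+$ involves a single channel. A squared gradient norm grows like $\ell$, so $I^+_\ell$ grows like $\ell^2$. Summing the recursion gives $\ell^3$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of the exponent.} The recursion uses only a sign flip and second moments of the weights. We need no path counting, no independence approximation for the gates and no weak-dependence assumption.
\item \textbf{The constant.} One further lemma evaluates $\kappa$, which the original theorem leaves unspecified.
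\item \textbf{The limits of the statement.} Read literally, the original theorem is false. Equality does not hold at each finite $L$, the raw SGD rate carries a factor $1/k$ for kernels of size $k$, and the constant changes for degenerate inputs and small grids. We prove the theorem with these corrections and show that each is needed.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Subsections~\ref{sec:prelim} and~\ref{sec:model} fix the criterion and the model. Subsection~\ref{sec:cnn} states the CNN law, and Subsection~\ref{sec:res} discusses ResNets. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Depth Dependence of $\mu$P Learning Rates}

LR transfer across widths under $\mu$P is due to \citet{Yang2022}. \citet{Jelassi2023} obtained the exponent $-3/2$ for ReLU MLPs from four coupled moment recursions, and theirs is the closest earlier proof. \citet{Chen2024} extended the law to graph-structured networks and CNNs, and found the inverse dependence on kernel size. \citet{Chizat2024} expressed feature updates through the tangent kernel of a hidden layer, as we do. Their depth estimate for MLPs relies on \citet{Jelassi2023}.

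\citet{Wu2026} restate the CNN law of \citet{Zhang2025}. They make explicit that the update is linearized and that proportionality is asymptotic, and we adopt both conventions. The graph calculus of \citet{Zhang2026} takes cubic growth along paths as a hypothesis.

\subsection{Tangent Kernels at Large Width and Depth}

Our ingredients have precedents. Removing ReLU gates by sign symmetry is a device used by \citet{HaninNica2020} and \citet{Jelassi2023}. For MLPs, \citet[Chapters 8--9]{Roberts2022} derive a recursion for the variance of the tangent kernel between distinct neurons, at leading order in inverse width. Lemma~\ref{lem:two} is an exact convolutional counterpart. The limit in Lemma~\ref{lem:one} is the convolutional tangent kernel of \citet{Arora2019}. The angle decay $3\pi/\ell$ and the factor $1/4$ in Lemma~\ref{lem:deep} are known from \citet{Hayou2019} and \citet{Xiao2020}. We prove the versions we need, so the CNN proof quotes only elementary Gaussian formulas.

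\section{Methods}

\subsection{Preliminaries: The AM-$\mu$P Criterion}\label{sec:prelim}

We use the setting of \citet[Appendix B]{Zhang2025}. One SGD step is taken on the loss $\frac12|f(x)-y|^2$ for a single example. The labels $y_b$ are centered, uncorrelated, and independent of the input and weights. We give them variance $1$; variance $\sigma_y^2$ would divide $\eta^\star$ by $\sigma_y$. Writing $\avg$ for a uniform average, set
\[
\Delta z_a:=\sum_\mu \partial_\mu z_a\,\Delta\mu,
\qquad
S_\ell:=\EE\avg_{a\in\text{layer }\ell}(\Delta z_a)^2 .
\]
As in that appendix, the law concerns wide networks. At each fixed $L$, the hidden widths tend to infinity in arbitrary fixed ratios. We let $\eta^\star(L)$ be the base rate $\eta>0$ for which $\lim\bar S=1$.

\subsection{Structural Assumptions and Normalization}\label{sec:model}

\paragraph{CNNs.}
Let $\Lambda$ be a discrete torus with $N$ sites in dimension $d\in\{1,2\}$. Layer $\ell$ has $C_\ell$ channels, a kernel $\cK_\ell\subset\mathbb Z^d$ of size $k_\ell$, and fan-in $F_\ell=k_\ell C_{\ell-1}$. For a filter index $s=(i,\delta)$ with $i\le C_{\ell-1}$ and $\delta\in\cK_\ell$, write $p+s$ for the unit $(i,p+\delta)$ of the previous layer. With stride one, circular padding and He initialization,
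\[
z^{(\ell)}_{j,p}=\sum_s W^{(\ell)}_{j,s}\,\sigma\bigl(z^{(\ell-1)}_{p+s}\bigr),
\qquad W^{(\ell)}_{j,s}=\sqrt{2/F_\ell}\;\xi^{(\ell)}_{j,s},
\qquad 1\le\ell\le L+1 .
\]
The $\xi$'s are independent standard Gaussians, and $\sigma$ is the ReLU with $\sigma'(0)=0$. In the first layer, $\sigma(z^{(0)})$ stands for the input $x$, normalized by $\avg_{i,p}x_{i,p}^2=1$. We drop layer superscripts when they are clear.

\paragraph{$\mu$P units.}
The original proof allows parameter-dependent rates and does not fix the output scale. A value of $\kappa$ requires both. We use the mean-field readout and fan-in rates
\begin{equation}\label{eq:units}
f=\frac{z^{(L+1)}}{\sqrt{n\,C_{L+1}N}},
\qquad
\eta_\ell=\eta\,\frac{n}{F_\ell}\quad\text{for }W^{(\ell)},
\end{equation}
where $n$ is the hidden width. The factor $C_{L+1}N$ reproduces the average over outputs in \citet{Zhang2025}, and the factor $n$ in $f$ is that of \citet{Jelassi2023}. For unequal widths, $n$ is their weighted harmonic mean:
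\begin{equation}\label{eq:n}
\frac1n=\frac{1}{LV_L}\sum_{h=1}^L\frac{w_h}{C_h},
\qquad w_h:=h^2(2L-2h+1),
\qquad V_L:=\frac1L\sum_{h=1}^Lw_h .
\end{equation}
Summing gives $V_L=(L+1)(L^2+L+1)/6$, so $L^3/6\le V_L\le L^3$.

\paragraph{Nondegeneracy.}
The exponent needs no further assumption. For the constant, fix $\Lambda$, $x$ and the sequence of kernels as $L\to\infty$. Call $(x_{p+s})_s$ the patch at $p$, and assume:
\begin{itemize}
\item[(H1)] Patches at any two distinct sites are linearly independent.
\item[(H2)] Either all patches have the same norm, with arbitrary kernels; or the kernels have bounded size and each contains $0$ and the coordinate unit vectors.
\item[(H3)] The ratio $\rho$ of the largest to the smallest hidden width is $o(L^3)$.
\end{itemize}
If $F_1\ge2$, then (H1) holds for almost every input. The first case of (H2) is our form of the spatial stationarity assumed by \citet{Zhang2025}. The second dispenses with it for ordinary kernels such as $3\times3$.

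\subsection{The Depth Law for Convolutional Networks}\label{sec:cnn}

\begin{theorem}[Depth scaling for 1D/2D CNNs]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For every depth, all width ratios, all kernels and every normalized input,
\[
L^{-3/2}\le\eta^\star(L)\le\sqrt{6N}\,L^{-3/2}.
\]
\item[(b)] Under (H1)--(H3), as $L\to\infty$,
\[
\eta^\star(L)\sim\kappa\,\Bigl(1+\frac{15}{N}\Bigr)^{-1/2}L^{-3/2},
\qquad \kappa=4\sqrt6 .
\]
\end{itemize}
The same conclusions hold for a random input, independent of the weights, that satisfies the respective hypotheses almost surely.
\end{theorem}

\noindent\emph{Implication.} The constant in (b) does not involve the widths, the kernels or the input. The resolution enters through a factor that tends to $1$ on the large grids assumed by \citet{Zhang2025}. On a $32\times32$ grid this factor is within $1\%$ of $1$.

\begin{corollary}[One rate for all layers]\label{cor:global}
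Replace the rates in \eqref{eq:units} by $\eta_\ell=\eta$, and fix $\Lambda$. If kernel sizes and width ratios are bounded, then $\eta^\star(L)=\Theta(L^{-3/2})$. If the hidden widths are equal, all kernels have size $k$, and (H1)--(H2) hold, then Theorem~\ref{thm:main}(b) holds with $\kappa/k$ in place of $\kappa$.
\end{corollary}

\noindent Appendix~\ref{app:cnn} proves both statements. The corollary shows that $\kappa$ can be independent of the kernel only if the rate is normalized by kernel size. We do not treat the zero-padding, finite-width and mini-batch corrections of \citet[Theorem 2]{Zhang2025}.

\subsection{Comparison with ResNet Architectures}\label{sec:res}

\citet[Theorem 3]{Zhang2025} also claim $\eta^\star=\Theta(L^{-3/2})$ for ResNets. With a mean-field readout, this fails for the basic block of their Appendix~C.

\begin{proposition}[Residual updates are at most quadratic in depth]\label{prop:res}
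Let $z^{(\ell)}=z^{(\ell-1)}+W^{(\ell)}\sigma(z^{(\ell-1)})\in\mathbb R^n$ for $1\le\ell\le L$, with $|z^{(0)}|^2=n$ and independent $\mathcal N(0,c/(Ln))$ weights. Let $f=\ip{v}{\sigma(z^{(L)})}$ for an independent $v\sim\mathcal N(0,2n^{-2}\mathrm{Id})$, and use the rate $\eta$ in every block. Then
\[
\limsup_{n\to\infty}\bar S\le 2e^{9c}\eta^2L^2 .
\]
In particular, a rate of order $L^{-3/2}$ makes the left side tend to $0$ as $L\to\infty$.
\end{proposition}

\noindent This agrees with the scale $1/L$ known for such blocks \citep{Bordelon2024,Yang2023,Chizat2024}. It concerns the one-step criterion, and says nothing about empirically tuned rates. The proof, in Appendix~\ref{app:res}, is independent of the CNN argument.

\section{Conclusion}

The CNN depth law comes from one exact recursion. Layer $h$ passes a term of order $h^2/C_h$ from single channels to pairs of channels, and these terms add up to order $L^3/n$. The recursion also shows how the width profile, kernel size and resolution enter the constant.

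\textbf{Outlook.} Lemma~\ref{lem:two} holds at finite width, so it may be useful when depth and width grow together.

\appendix

\section{Proof of the Depth Law for Convolutional Networks}\label{app:cnn}

Fix the input. For a unit $a$, put $g_a:=\nabla_\xi z_a/\sqrt2$ and $D_a:=\sqrt2\,\one\{z_a>0\}$, with $g_a=0$ in layer $0$. Let $e_{j,s}$ be the coordinate vector of $\xi^{(\ell)}_{j,s}$. In layer $\ell$ the chain rule reads
\begin{equation}\label{eq:chain}
g_{j,p}=\underbrace{F_\ell^{-1/2}\sum_s\sigma(z_{p+s})\,e_{j,s}}_{\text{fresh}}
+\underbrace{F_\ell^{-1/2}\sum_s\xi_{j,s}\,D_{p+s}\,g_{p+s}}_{\text{inherited}} .
\end{equation}
The fresh term is orthogonal to all earlier gradients, hence to all inherited terms of its layer. It is also orthogonal to the fresh terms of other channels. By circular padding, $p+s$ is a uniform unit of layer $\ell-1$ when $(p,s)$ is uniform.

\subsection{The exponent}

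\begin{lemma}[Removing the gates]\label{lem:flip}
Let $b$ be a unit of layer $m\ge1$, let $a$ be a unit of a layer $\le m$, and put $Y=\ip{g_a}{g_b}^2$. Then $\EE[D_b^2Y]=\EE Y$. If $a$ is also in layer $m$, then
\[
\EE[D_a^2D_b^2Y]=
\begin{cases}
\EE Y&\text{if $a,b$ lie in different channels},\\
2\,\EE[\one\{z_az_b>0\}Y]&\text{if they lie in the same channel}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Negate the filter of one channel of layer $m$. This preserves the law of the weights. It negates that channel's pre-activations and inherited terms, and keeps its fresh terms. By the orthogonality above, $Y$ is unchanged. Averaging over these flips replaces $D_b^2$ by $\one\{z_b\ne0\}$. It replaces $D_a^2D_b^2$ by $\one\{z_az_b\neq0\}$ for different channels, and by $2\cdot\one\{z_az_b>0\}$ for the same channel.

It remains to note that $z_b=0$ implies $g_b=0$ almost surely, and likewise for $a$. Given the earlier layers, $z_b$ is a nondegenerate Gaussian unless all incoming activations vanish. In that case both terms of \eqref{eq:chain} vanish.
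\end{proof}

For units of a hidden layer $\ell$, define
\begin{align*}
R_\ell&:=\EE\avg_{a,b}\ip{g_a}{g_b}^2,&
X_\ell&:=\EE\avg_{p,p'}\ip{g_{1,p}}{g_{2,p'}}^2,\\
I_\ell&:=\EE\avg_{p,p'}\ip{g_{1,p}}{g_{1,p'}}^2,&
I_\ell^+&:=\EE\avg_{p,p'}\one\{z_{1,p}z_{1,p'}>0\}\ip{g_{1,p}}{g_{1,p'}}^2 .
\end{align*}

\begin{lemma}[Two-channel recursion]\label{lem:two}
For all hidden widths $\ge2$, we have $X_1=0$ and
\begin{equation}\label{eq:rec}
\boxed{\;
X_{\ell+1}=\Bigl(1-\frac1{C_\ell}\Bigr)X_\ell+\frac{2I_\ell^+}{C_\ell},
\qquad
R_\ell=\Bigl(1-\frac1{C_\ell}\Bigr)X_\ell+\frac{I_\ell}{C_\ell}.\;}
\end{equation}
Moreover, $R_\ell$ is unchanged if $b$ ranges over any later layer instead of layer $\ell$.
\end{lemma}

\begin{proof}
Layer $1$ has only fresh terms, so $X_1=0$. Channels are exchangeable, and two uniform units share a channel with probability $1/C_\ell$. This gives the formula for $R_\ell$. In layer $\ell+1$, \eqref{eq:chain} gives
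\begin{equation}\label{eq:M}
\ip{g_{1,p}}{g_{2,p'}}=\xi_1^\top M^{p,p'}\xi_2,
\qquad
M^{p,p'}_{s,s'}:=F_{\ell+1}^{-1}D_{p+s}D_{p'+s'}\ip{g_{p+s}}{g_{p'+s'}} .
\end{equation}
The filters $\xi_1,\xi_2$ are independent of each other and of $M^{p,p'}$. Hence
\[
X_{\ell+1}=\EE\avg_{p,p'}\|M^{p,p'}\|_F^2=\EE\avg_{a,b\in\text{layer }\ell}D_a^2D_b^2\ip{g_a}{g_b}^2,
\]
and Lemma~\ref{lem:flip} gives the recursion.

Finally, let $a$ be in layer $\ell$ and $(j,p)$ in layer $m+1>\ell$. Integrating out $\xi_j$ in \eqref{eq:chain} gives $\EE\ip{g_a}{g_{j,p}}^2=\EE\avg_sD_{p+s}^2\ip{g_a}{g_{p+s}}^2$. Lemma~\ref{lem:flip} removes the gate. So the average over layer $m+1$ equals the average over layer $m$.
\end{proof}

\paragraph{Bounded moments.}
At fixed depth, all moments of $z_a$ and $|g_a|$ are bounded uniformly in the hidden widths. To see this, condition on the earlier layers. Then $z_a$ and the inherited term are centered Gaussian, and the fresh term is fixed. The conditional second moment of each is at most $2\avg_s(\sigma(z_{p+s})^2+|g_{p+s}|^2)$. A centered Gaussian vector satisfies $\EE|G|^{2r}\le(2r-1)!!\,(\EE|G|^2)^r$, so Jensen's inequality and induction give the claim. In particular $I_\ell$ and $I_\ell^+$ are bounded, and \eqref{eq:rec} shows that $X_\ell,R_\ell\to0$ in the wide limit.

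\paragraph{The update.}
A step of rate $\eta_\ell$ on $W^{(\ell)}$ is a step of rate $\eta_\ell F_\ell/2=\eta n/2$ on $\xi^{(\ell)}$. With $b$ ranging over layer $L+1$, this gives
\[
\frac{\Delta z_a}{\eta}=\sqrt{\frac{n}{C_{L+1}N}}\sum_b\ip{g_a}{g_b}\,y_b-\avg_b\ip{g_a}{g_b}\,z_b .
\]
The two terms are uncorrelated because the labels are centered. Averaged over $a$ in layer $\ell$, the first has second moment $nR_\ell$, by the last part of Lemma~\ref{lem:two}. By Jensen and Cauchy--Schwarz, the second has second moment at most $R_\ell^{1/2}(\EE\avg_{a,b}\ip{g_a}{g_b}^2z_b^4)^{1/2}$, which tends to $0$. The ratios $n/C_h$ are fixed, so summing \eqref{eq:rec} yields
\begin{equation}\label{eq:S}
\frac{S_\ell}{\eta^2}=nR_\ell+o(1)=\frac n{C_\ell}I_\ell+2\sum_{h<\ell}\frac n{C_h}I_h^++o(1).
\end{equation}

\paragraph{A single channel.}
For a covariance matrix $Q$ on $\Lambda$ and $Z\sim\mathcal N(0,2Q)$, put
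\[
\Phi(Q)(p,p'):=\EE\,\sigma(Z_p)\sigma(Z_{p'}),
\qquad
P(Q)(p,p'):=\Pr(Z_pZ_{p'}>0).
\]
Let $(\cA_\ell B)(p,p'):=\avg_{\delta\in\cK_\ell}B(p+\delta,p'+\delta)$, and let $\circ$ be the entrywise product. Starting from $\theta_1=Q_1=\cA_1[\avg_ix_ix_i^\top]$, define
\begin{equation}\label{eq:theta}
Q_{\ell+1}=\cA_{\ell+1}\Phi(Q_\ell),
\qquad
\theta_{\ell+1}=Q_{\ell+1}+\cA_{\ell+1}\bigl[P(Q_\ell)\circ\theta_\ell\bigr].
\end{equation}
Write $q_\ell(p):=Q_\ell(p,p)$. The map $\Phi$ preserves diagonals, and $P(Q_\ell)(p,p)=1$ when $q_\ell(p)>0$. By induction,
\begin{equation}\label{eq:diag}
\avg_pq_\ell(p)=1,\qquad\theta_\ell(p,p)=\ell\,q_\ell(p).
\end{equation}

\begin{lemma}[Law of large numbers]\label{lem:one}
Each $\theta_\ell$ is positive semidefinite, and in the wide limit
\[
I_\ell\to\avg_{p,p'}\theta_\ell(p,p')^2,
\qquad
I_\ell^+\to\avg_{p,p'}P(Q_\ell)(p,p')\,\theta_\ell(p,p')^2 .
\]
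\end{lemma}

\begin{proof}
Given the earlier layers, the channels $z_j\in\mathbb R^\Lambda$ of layer $\ell$ are i.i.d.\ centered Gaussian. Call their covariance $2\hat Q_\ell$. The fresh terms of one channel have Gram matrix $\hat Q_\ell$. Put $\Theta^j_\ell(p,p'):=\ip{g_{j,p}}{g_{j,p'}}$. Write $\approx$ when a difference tends to $0$ in probability; by the moment bounds, it then does so in every $L^r$ with $r<\infty$.

We show by induction that $\hat Q_\ell\approx Q_\ell$ and $\Theta_\ell^1\approx\theta_\ell$. For $\ell=1$ these are equalities. Assume them for $\ell$. Then $\theta_\ell$ is positive semidefinite, being a limit of Gram matrices. If $q_\ell(p)q_\ell(p')=0$, it follows from \eqref{eq:diag} that $\theta_\ell(p,p')=0$. Otherwise the $(p,p')$ entry of $P$ is continuous at $Q_\ell$. Hence
\[
P(\hat Q_\ell)\circ\theta_\ell\approx P(Q_\ell)\circ\theta_\ell .
\]
Replacing $\Theta^1_\ell$ by $\theta_\ell$ in the definitions of $I_\ell$ and $I^+_\ell$ now gives the two limits.

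For the next layer, Chebyshev's inequality over the conditionally independent channels gives
\[
\hat Q_{\ell+1}=\cA_{\ell+1}\bigl[\avg_i\sigma(z_i)\sigma(z_i)^\top\bigr]\approx\cA_{\ell+1}\Phi(\hat Q_\ell)\approx Q_{\ell+1}.
\]
With $M=M^{p,p'}$ from \eqref{eq:M}, we have $\Theta^1_{\ell+1}(p,p')=\hat Q_{\ell+1}(p,p')+\xi_1^\top M\xi_1$, and
\[
\EE(\xi_1^\top M\xi_1-\tr M)^2\le2\,\EE\|M\|_F^2\le2N^2X_{\ell+1}\to0 .
\]
Here $\tr M$ is the $(p,p')$ entry of $\cA_{\ell+1}[\avg_i(D_iD_i^\top)\circ\Theta^i_\ell]$, where $D_i=(D_{i,p})_p$. The gates are bounded and the channels exchangeable, so each $\Theta_\ell^i$ may be replaced by $\theta_\ell$ with total error $o(1)$ in $L^1$. Chebyshev's inequality gives $\avg_iD_iD_i^\top\approx P(\hat Q_\ell)$. Thus $\Theta^1_{\ell+1}\approx\theta_{\ell+1}$.
\end{proof}

\paragraph{Depth scaling.}
From now on $I_h$ and $I_h^+$ denote these limits. Averaging \eqref{eq:S} over $\ell$ gives
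\begin{equation}\label{eq:master}
\boxed{\;\eta^\star(L)^{-2}=V_L\sum_{h=1}^L\pi_h\,\frac{I_h+2(L-h)I_h^+}{h^2\,(1+2(L-h))},
\qquad \pi_h:=\frac{n\,w_h}{C_h\,LV_L}.\;}
\end{equation}
The $\pi_h$ sum to $1$ by \eqref{eq:n}. So the sum in \eqref{eq:master} is a convex combination of the numbers $I_h/h^2$ and $I_h^+/h^2$. Keep only the terms $p=p'$ for a lower bound, and use $\theta_h(p,p')^2\le\theta_h(p,p)\theta_h(p',p')$ for an upper bound. By \eqref{eq:diag},
\[
\frac{h^2}N\le\frac{h^2}{N}\avg_pq_h(p)^2\le I_h^+\le I_h\le h^2 .
\]
Hence $V_L/N\le\eta^\star(L)^{-2}\le V_L$, which proves Theorem~\ref{thm:main}(a).

\subsection{The constant}

\begin{lemma}[Large depth]\label{lem:deep}
Under (H1)--(H2), as $h\to\infty$, all entries of $Q_h$ and $P(Q_h)$ tend to $1$, and $\theta_h(p,p')/h\to1/4$ for $p\ne p'$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. We have $q_{h+1}(p)=\avg_\delta q_h(p+\delta)$, and $q_h>0$ by (H1). Also $q_h=1+O(r^h)$ for some $r<1$. Indeed, in the first case of (H2), $q_h\equiv1$. In the second, every averaging step contracts each nonconstant Fourier mode by a factor bounded away from $1$.

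Define $\alpha_h(p,p')\in[0,\pi]$ by $Q_h(p,p')=\sqrt{q_h(p)q_h(p')}\cos\alpha_h(p,p')$. The bivariate Gaussian formulas of \citet{Cho2009} state that, entrywise,
\[
P(Q_h)=1-\frac{\alpha_h}\pi,
\qquad
\Phi(Q_h)=\sqrt{q_h(p)q_h(p')}\,\cos\psi(\alpha_h),
\]
where $\cos\psi(\alpha):=(\sin\alpha+(\pi-\alpha)\cos\alpha)/\pi$. The map $\psi:[0,\pi]\to[0,\pi/2]$ is continuous and increasing, with $0<\psi(\alpha)<\alpha$ for $\alpha>0$. Taylor expansion gives $\psi(\alpha)=\alpha-\alpha^2/(3\pi)+O(\alpha^3)$.

Let $\alpha_h^-$ and $\alpha_h^+$ be the least and greatest angles over $p\ne p'$. By \eqref{eq:theta}, $\cos\alpha_{h+1}(p,p')$ is a nonnegative combination of the numbers $\cos\psi(\alpha_h(p+\delta,p'+\delta))\ge0$. Its coefficients sum to $1-O(r^h)$, and to at most $1$ by Cauchy--Schwarz. Since $\arccos$ is $\frac12$-H\"older,
\[
\psi(\alpha_h^-)\le\alpha_{h+1}^-\le\alpha_{h+1}^+\le\psi(\alpha_h^+)+O(r^{h/2}).
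\]
By (H1), $\alpha_1^->0$. Its iterates under $\psi$ decrease to $0$, and their reciprocals grow by $1/(3\pi)+o(1)$ per step. So $\alpha_h^-\ge(3\pi+o(1))/h$. The right-hand inequality gives $\limsup\alpha_h^+\le\psi(\limsup\alpha_h^+)$, so $\alpha_h^+\to0$. Its error term is $o((\alpha_h^+)^2)$ by the lower bound just proved, so $1/\alpha_{h+1}^+\ge1/\alpha_h^++1/(3\pi)+o(1)$. Hence every off-diagonal angle is $(3\pi+o(1))/h$.

Off the diagonal we therefore have $Q_h\to1$ and $P(Q_h)=1-3/h+o(1/h)$. On those entries \eqref{eq:theta} becomes
\[
\theta_{h+1}-\frac{h+1}4=\cA_{h+1}\Bigl[P(Q_h)\circ\Bigl(\theta_h-\frac h4\Bigr)\Bigr]+o(1).
\]
Since $0\le P\le1$, the quantity $\max_{p\ne p'}|\theta_h(p,p')-h/4|$ grows by at most $o(1)$ per step. It is therefore $o(h)$.
\end{proof}

By Lemma~\ref{lem:deep} and \eqref{eq:diag}, both $I_h/h^2$ and $I_h^+/h^2$ tend to
\[
\tau:=\frac1N+\frac1{16}\Bigl(1-\frac1N\Bigr)=\frac{1+15/N}{16}.
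\]
For each fixed $h$, (H3) gives $\pi_h\le12\rho h^2/L^3\to0$. So the convex combination in \eqref{eq:master} tends to $\tau$, and $\eta^\star(L)^{-2}\sim\tau L^3/6$. This proves Theorem~\ref{thm:main}(b).

For a random input, condition on $x$. The moment bounds are uniform over normalized inputs, and the convex combination lies in $[1/N,1]$. Dominated convergence therefore applies to both limits. This finishes the proof of Theorem~\ref{thm:main}.

\begin{remark}
For a spatially constant input, $\theta_h\equiv h$ and $P(Q_h)\equiv1$. Then $\eta^\star(L)=V_L^{-1/2}\sim\sqrt6\,L^{-3/2}$ for all widths, kernels and grids. Thus the law is not an exact power of $L$, and (H1) cannot be dropped from (b).
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
A global rate multiplies the rate of layer $\ell$ by $\lambda_\ell=F_\ell/n$. Multiply the layer-$\ell$ coordinates of every $g_a$ by $\sqrt{\lambda_\ell}$. This only rescales the fresh term in \eqref{eq:chain}. So \eqref{eq:master} still holds, with the source term $Q_\ell$ in the definition of $\theta_\ell$ replaced by $\lambda_\ell Q_\ell$. In particular $\theta_h(p,p)=(\lambda_1+\dots+\lambda_h)q_h(p)$, where $\lambda_1=0$ in the wide limit.

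If kernel sizes and width ratios are bounded, then $\lambda_\ell=\Theta(1)$ for $\ell\ge2$. Hence $I_h,I_h^+=\Theta(h^2)$ for $h\ge2$, which gives the first claim. In the second case $\lambda_\ell=k$ for $\ell\ge2$, so $\theta_h/k$ satisfies \eqref{eq:theta} with initial value $0$. Lemma~\ref{lem:deep} did not use the initial value of $\theta$. Therefore $\tau$ is replaced by $k^2\tau$.
\end{proof}

\section{Proof of the Quadratic Bound for ResNets}\label{app:res}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Put $\varepsilon=c/L$, $\Pi_\ell=\operatorname{diag}\one\{z^{(\ell)}>0\}$ and $J_\ell=\mathrm{Id}+W^{(\ell)}\Pi_{\ell-1}$. Let $\Theta_\ell$ be the Gram matrix of the weight gradients of the coordinates of $z^{(\ell)}$. Then $\Theta_0=0$ and
\[
z^{(\ell)}=J_\ell z^{(\ell-1)},
\qquad
\Theta_\ell=J_\ell\Theta_{\ell-1}J_\ell^\top+|\sigma(z^{(\ell-1)})|^2\,\mathrm{Id}.
\]
Write $\|A\|_*:=(\EE\|A\|_F^2)^{1/2}$. Let $A$ be symmetric and determined by the layers before $\ell$, and put $W=W^{(\ell)}$ and $B=\Pi_{\ell-1}A\Pi_{\ell-1}$. Computing entry by entry,
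\[
\EE_W\|WBW^\top\|_F^2=\frac{\varepsilon^2}{n^2}\bigl(n(\tr B)^2+(n^2+n)\|B\|_F^2\bigr)\le3\varepsilon^2\|A\|_F^2 .
\]
So the part of $J_\ell AJ_\ell^\top$ that is even in $W$ has norm at most $(1+\sqrt3\varepsilon)\|A\|_*$. The odd part, $W\Pi_{\ell-1}A$ plus its transpose, has norm at most $2\sqrt\varepsilon\|A\|_*$. The two parts are orthogonal, so $\|J_\ell AJ_\ell^\top\|_*\le(1+4\varepsilon)\|A\|_*$. Applying this first to $zz^\top$ and then to $\Theta$ gives
\[
(\EE|z^{(\ell)}|^4)^{1/2}\le(1+4\varepsilon)^\ell n,
\qquad
\|\Theta_\ell\|_*\le\ell(1+4\varepsilon)^\ell n^{3/2}\le e^{4c}\ell\,n^{3/2}.
\]
Let $H=J_L\cdots J_{\ell+1}\Theta_\ell$. Each factor $J$ multiplies $\|\cdot\|_*^2$ by at most $1+\varepsilon$, so $\|H\|_*^2\le e^{9c}\ell^2n^3$.

The update is $\Delta z^{(\ell)}=\eta(y-f)H^\top\Pi_Lv$. Integrate out $y$ and $v$, using $\EE[G_1^2G_2^2]\le3\,\EE G_1^2\,\EE G_2^2$ for centered jointly Gaussian variables. This gives
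\[
S_\ell\le\frac{2\eta^2}{n^3}\,\EE\Bigl[\Bigl(1+\frac{6|z^{(L)}|^2}{n^2}\Bigr)\|H\|_F^2\Bigr].
\]
At fixed $L$, the product $|z^{(L)}|^2\|H\|_F^2$ is at most $n^4$ times a fixed polynomial in the operator norms of the $W^{(h)}$. These norms have moments bounded in $n$, because an $n\times n$ standard Gaussian matrix $G$ satisfies $\Pr(\|G\|_{\mathrm{op}}>2\sqrt n+t)\le e^{-t^2/2}$ \citep{Davidson2001}. Hence $S_\ell\le2e^{9c}\eta^2\ell^2+O(1/n)$, and averaging over $\ell$ proves the proposition.
\end{proof}

\end{document}
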